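# FINITE-DIMENSIONAL CALCULI OF CONVEX BODIES AND A CHARACTERISATION OF ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

We study finite-dimensional families of convex bodies in $\mathbb R^n$, $n\ge2$, which contain the origin in their interior and are stable under dilations, the Firey sum of order $p$, and the polar sum of order $q$. If $1/p+1/q\neq1$, such a family consists of the dilates of one body. If $1/p+1/q=1$, $1<p<\infty$, and the bodies are origin-symmetric, it consists of weighted direct sums of fixed bodies, with an additional block of ellipsoids given by a Jordan algebra when $p=2$. As an application, we characterise ellipsoids by stability under addition and polarity.

## 1. INTRODUCTION

Throughout, $n\ge2$, and a *body* is a compact convex subset of $\mathbb R^n$ with $0$ in its interior. A body $K$ has a support function $h_K$, a gauge $\|\cdot\|_K$ and a polar $K^\circ$. It is *symmetric* if $K=-K$. For $1\le p,q\le\infty$, the Firey sum $+_p$ and the polar sum $\otimes_q$ (see [5, 6, 12]) are defined by

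$$h_{K+_pL}=(h_K^p+h_L^p)^{1/p},\qquad \|\cdot\|_{K\otimes_qL}=(\|\cdot\|_K^q+\|\cdot\|_L^q)^{1/q},$$

with a maximum when the exponent is infinite. Thus $K\otimes_qL=(K^\circ+_qL^\circ)^\circ$.

Six of these operations appear in Seeger's calculus of ellipsoids [13]. Let $E(A)$ be the ellipsoid with support function $\langle u,Au\rangle^{1/2}$, where $A$ is positive definite. The series and parallel sums of matrices correspond to

$$E(A)+_2E(B)=E(A+B),\qquad E(A)\otimes_2E(B)=E\big((A^{-1}+B^{-1})^{-1}\big).$$

The other four are the Minkowski sum $+_1$, the convex hull $+_\infty$, the inverse sum $\otimes_1$ and the intersection $\otimes_\infty$. They lead out of the class of ellipsoids, and [13] expresses each of them as an infinite union or intersection of ellipsoids. In state estimation, where two operations are applied alternately, one is therefore forced to approximate at each step [9].

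This raises a question. Could another class of bodies, described by finitely many parameters, have an exact calculus for two such operations? For one operation this is easy, since one can take all weighted sums of finitely many fixed bodies.

Call a nonempty family $\mathcal F$ of bodies a *$(p,q)$-calculus* if it is stable under $+_p$, $\otimes_q$ and the dilations $K\mapsto\lambda K$, $\lambda>0$. Call it *finite-dimensional* if it admits an injection into some $\mathbb R^N$ which is continuous for the Hausdorff distance. Call it *trivial* if it consists of the dilates of one body. In this note we prove the following.

- If $1/p+1/q\ne1$, every finite-dimensional $(p,q)$-calculus is trivial (Theorem 4.1).
- If $1/p+1/q=1$ and $1<p<\infty$, the members of a finite-dimensional $(p,q)$-calculus of symmetric bodies have gauges
$$\|x\|_K^q=(Ax_0,x_0)+t_1|x_1|_1^q+\dots+t_k|x_k|_k^q .$$
The decomposition $x=x_0+\dots+x_k$ and the norms $|\cdot|_i$ do not depend on $K$. The first term occurs only for $p=2$, and $A$ lies in a Jordan algebra (Theorem 4.2).

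No smoothness, strict convexity or group invariance is assumed. We do not classify the calculi for the pairs $(1,\infty)$ and $(\infty,1)$, nor the nonsymmetric calculi with conjugate exponents. Examples in Section 4 show that both behave differently.

The closest earlier result known to us concerns families already assumed to consist of ellipsoids. Jensen [8] showed that linear models for covariance matrices which are also linear in the inverse come from Jordan algebras; see also Bik, Eisenmann and Sturmfels [2]. In our setting the quadratic form of the gauges has to be proved, and so does the existence of the linear decomposition. Gardner, Hug and Weil [7] characterise the operations $+_p$ themselves, rather than the families stable under them.

Our first step is related to Walsh's theorem [14] that a proper cone with an order-reversing self-map, homogeneous of degree $-1$, is a symmetric cone. From [14] we borrow the idea of using the derivative of the map as an isomorphism of cones. The theorem itself does not apply, because our map has degree $-p/q$ and is defined on only part of the cone. Our last step is close to the theory of $L^p$-projections [1] and to the de Rham decomposition of normed spaces [4].

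We first record two tools. The first is taken from Faraut and Korányi [3, Chapter I and Theorem III.3.1]. Part (b) is the Koecher–Vinberg theorem.

**LEMMA 1.1.** *Let $C$ be a closed pointed convex cone with nonempty interior in a finite-dimensional space. Let $G$ be its group of linear automorphisms, with Lie algebra $\mathfrak g$.*

*(a) There is a smooth function $\chi>0$ on $\operatorname{int}C$ such that $\chi(\gamma a)=|\det\gamma|^{-1}\chi(a)$ for $\gamma\in G$, the Hessian $D^2\log\chi$ is a $G$-invariant Riemannian metric, and $-D\log\chi(a)$ is positive on $C\setminus\{0\}$.*

*(b) Suppose that $C$ is self-dual for some inner product and that $G$ is transitive on $\operatorname{int}C$. Let $e\in\operatorname{int}C$ be annihilated exactly by the skew-adjoint elements of $\mathfrak g$. Let $L(a)$ be the self-adjoint element of $\mathfrak g$ with $L(a)e=a$. Then $a\circ b=L(a)b$ defines a Euclidean Jordan algebra with unit $e$, whose set of squares is $C$. The geodesics issuing from $e$ are the curves $s\mapsto\exp(sa)$.*

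**LEMMA 1.2.** *Let $\mathcal F$ be a finite-dimensional $(p,q)$-calculus. If $q<\infty$, the functions $\|\cdot\|_K^q$, $K\in\mathcal F$, form a convex cone whose span $V$ has finite dimension. If $p<\infty$, the functions $h_K^p$ form a convex cone whose span $W$ has finite dimension.*

PROOF: Both sets are convex cones by the definition of a calculus. If one of them contained $N+1$ independent functions, their positive combinations would give a continuous injection of an open subset of $\mathbb R^{N+1}$ into $\mathbb R^N$. This contradicts invariance of domain. □

We denote by $\Omega\subset V$ and $\Omega^*\subset W$ the interiors of these cones.

## 2. THE JORDAN ALGEBRA OF A CALCULUS

In Sections 2 and 3, $p$ and $q$ are finite, $r=p/q$, and $\mathcal F$ is a finite-dimensional $(p,q)$-calculus. The map $J:\|\cdot\|_K^q\mapsto h_K^p$ is a homeomorphism between the two cones of Lemma 1.2. By invariance of domain, $\dim V=\dim W$ and $J(\Omega)=\Omega^*$.

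Let $V_+$ and $W_+$ be the cones of all nonnegative functions in $V$ and $W$. Nonzero vectors $x,u$ are *paired* for $K$ if $\langle x,u\rangle=\|x\|_Kh_K(u)$. Every nonzero $x$ is paired with some $u$, and conversely.

**LEMMA 2.1.** *The map $J$ is of class $C^1$ on $\Omega$. For $f=\|\cdot\|_K^q\in\Omega$, put $T_f=-r^{-1}DJ(f)$. If $x,u$ are paired for $K$, then*

$$\frac{(T_f\varphi)(u)}{(Jf)(u)}=\frac{\varphi(x)}{f(x)}\qquad\text{for all }\varphi\in V.\tag{2.1}$$

*In particular, $T_f$ is a linear isomorphism with $T_fV_+=W_+$ and $T_ff=Jf$.*

PROOF: For $u\ne0$ one has

$$(Jf)(u)=\max_{|x|=1}\ \max\{\langle x,u\rangle,0\}^p\,f(x)^{-r}.\tag{2.2}$$

This is a maximum of smooth convex functions of $f$, attained at the vectors paired with $u$. If $h_K$ is differentiable at $u$, the maximiser is unique, so (2.2) is differentiable at $f$. Such points $u$ are dense, so the evaluations at finitely many of them are coordinates on $W$. Hence $J$ is differentiable at every $f\in\Omega$. Its coordinates are convex, so it is $C^1$.

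Each maximiser $x$ in (2.2) gives a smooth minorant which touches at $f$. Comparing derivatives yields (2.1). By (2.1), $\varphi\ge0$ if and only if $T_f\varphi\ge0$, and the last assertion follows. □

**PROPOSITION 2.2.** *There are $e\in\Omega$ and a Euclidean Jordan product on $V$, with unit $e$ and set of squares $V_+$, such that*

$$J(a)=T_e(a^{-r})\qquad\text{for all }a\text{ near }e.\tag{2.3}$$

*Here the power is taken in the Jordan algebra.*

PROOF: By Alexandrov's theorem [11, Theorem 13.51], there is $e\in\Omega$ at which $DJ$ is differentiable, with a symmetric derivative. Apply Lemma 1.1(a) to $V_+$, and let $G_0$ be the identity component of $G$.

The map $f\mapsto T_e^{-1}T_f$ takes values in $G$. Write its derivative at $e$ as $\varphi\mapsto-(r+1)L(\varphi)$, where $L(\varphi)\in\mathfrak g$. Symmetry gives $L(\varphi)\psi=L(\psi)\varphi$. Since $T_{\lambda f}=\lambda^{-r-1}T_f$, one has $L(e)=I$. Hence $L(\varphi)e=\varphi$.

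Put $(\cdot|\cdot)=D^2\log\chi(e)$ and $\ell=-D\log\chi(e)$. For $A\in\mathfrak g$ one has $D\log\chi(a)(Aa)=-\operatorname{tr}A$. Differentiating at $a=e$ gives

$$(Ae|\psi)=\ell(A\psi).$$

The choice $A=L(\varphi)$ gives $(\varphi|\psi)=\ell(L(\varphi)\psi)$. The commutator $A=[L(\varphi),L(\eta)]$ annihilates $e$, so it gives $(\varphi|L(\psi)\eta)=(\eta|L(\psi)\varphi)$. Thus every $L(\psi)$ is self-adjoint.

For any $A\in\mathfrak g$, the element $A-L(Ae)$ annihilates $e$. It generates isometries fixing $e$, so it is skew-adjoint. It follows that $G_0$ is stable under adjoints, and that the skew-adjoint elements of $\mathfrak g$ are exactly those annihilating $e$.

The orbit $G_0e$ is open, since $\mathfrak ge=V$. An open orbit of a group of isometries is also closed, so $G_0e=\operatorname{int}V_+$. The dual cone of $V_+$ for $(\cdot|\cdot)$ is $G_0$-invariant too, and $e$ is interior to it because $(e|\psi)=\ell(\psi)$. By the same argument its interior is $G_0e$. So $V_+$ is self-dual, and Lemma 1.1(b) applies.

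Finally, put $\tilde J=T_e^{-1}J$. Its derivative at $f$ is $-r\,T_e^{-1}T_f$, and $T_e^{-1}T_f$ is an element of $G$ which sends $f$ to $\tilde Jf$. Therefore $\tilde J$ is a local $C^1$ diffeomorphism which multiplies Riemannian lengths by $r$, and it sends geodesics to geodesics. Since $\tilde Je=e$ and $D\tilde J(e)=-rI$, one gets $\tilde J(\exp a)=\exp(-ra)$ for small $a$. □

Suppose now that $\mathcal F$ is not trivial. Then $\dim V\ge2$, and by the spectral theorem $V$ contains an idempotent $c\ne0,e$. Fix any such $c$ and put

$$e_1=c,\qquad e_2=e-c,\qquad e_i^*=T_ee_i .$$

These are nonnegative continuous functions, none identically zero. By (2.3) and homogeneity, there is $M>1$ with the following property. For $t_1,t_2>0$ with $1/M\le t_1/t_2\le M$, there is a body $K_t$ such that

$$f_t:=\|\cdot\|_{K_t}^q=t_1e_1+t_2e_2,\qquad g_t:=h_{K_t}^p=t_1^{-r}e_1^*+t_2^{-r}e_2^*.\tag{2.4}$$

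Differentiating in $t_i$ gives $T_{f_t}e_i=t_i^{-r-1}e_i^*$. So if $x,u$ are paired for $K_t$, formula (2.1) becomes

$$\frac{t_ie_i(x)}{f_t(x)}=\frac{t_i^{-r}e_i^*(u)}{g_t(u)}\qquad(i=1,2).\tag{2.5}$$

## 3. THE GEOMETRY OF TWO-PARAMETER FAMILIES

We show that (2.4) and (2.5) force the exponents to be conjugate and, for symmetric bodies, force $\mathbb R^n$ to split. These formulas keep their form when the bodies are replaced by their polars. Each lemma below therefore has a *polar version*, in which $x$ and $u$ exchange roles.

Put $\kappa=1/p+1/q$, and define $Y,Z:\mathbb R^n\to[0,\infty)^2$ by

$$e_i(x)=Y_i(x)^{1+1/r},\qquad e_i^*(u)=Z_i(u)^{1+r}.$$

Both maps are continuous, vanish only at $0$, and are positively homogeneous of degree $1/\kappa$.

Let $Q=(0,\infty)^2$. For $y,z\in Q$ put $t_i(y,z)=z_iy_i^{-1/r}$, and call $(y,z)$ *admissible* if $1/M<t_1/t_2<M$. If $y=Y(x)$, $z=Z(u)$ and $t=t(y,z)$, then $t_ie_i(x)=y_iz_i=t_i^{-r}e_i^*(u)$. Thus $f_t(x)=g_t(u)=y\cdot z$, and

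$$\langle x,u\rangle\le\big(Y(x)\cdot Z(u)\big)^\kappa\qquad\text{whenever }(Y(x),Z(u))\text{ is admissible}.\tag{3.1}$$

We regard $y$ as a point of the plane, and $z$ as the line $\{y:y\cdot z=1\}$. The sets

$$S_z=\{y:(y,z)\text{ admissible},\ y\cdot z=1\},\qquad S_y^*=\{z:(y,z)\text{ admissible},\ y\cdot z=1\}$$

are open segments with end points in $Q$. A direction $v$ is *admissible at $y$* if the line $y+\mathbb Rv$ is given by some $z\in S_y^*$. This is an open condition on $(y,v)$.

Say that $x$ and $u$ are *incident*, and write $x\sim u$, if $Y(x)\in S_{Z(u)}$ and $\langle x,u\rangle=1$. A *lift* of a subset of $Q$ is an affine map $\Phi$ into $\mathbb R^n$ such that $Y(\Phi y)=y$ on that subset.

**LEMMA 3.1.** *Let $z=Z(u)\in Q$. For $y\in S_z$, the set $F_u(y)=\{x:x\sim u,\ Y(x)=y\}$ is nonempty, compact and convex, and*

$$F_u(\lambda y+(1-\lambda)y')=\lambda F_u(y)+(1-\lambda)F_u(y')\qquad(y,y'\in S_z,\ 0\le\lambda\le1).\tag{3.2}$$

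*Every point incident to $u$ lies on a lift of $S_z$ made of points incident to $u$.*

PROOF: Let $y$ lie in the closure of $S_z$, and put $t=t(y,z)$. Then $g_t=\sum_iy_iz_i^{-r}e_i^*$ and $g_t(u)=1$. Hence $p^{-1}\partial g_t(u)$ is the face of $K_t$ with outer normal $u$.

If $x$ is in this face, then $\langle x,u\rangle=f_t(x)=1$, and (2.5) gives $t_ie_i(x)=y_iz_i$. This means $Y(x)=y$. Conversely, if $Y(x)=y$ and $\langle x,u\rangle=1$, then $f_t(x)=1$, so $x$ is in the face. Thus $F_u(y)=p^{-1}\partial g_t(u)$, and we use this formula to define $F_u$ at the end points too.

Since $g_t$ is linear in $y$, the sum rule for subdifferentials gives (3.2) on the closed segment. For the last assertion, apply (3.2) to the two end points. □

Introduce the defect

$$d(x,u)=\langle x,u\rangle-1-\kappa\,\big(Y(x)\cdot Z(u)-1\big).$$

**LEMMA 3.2.** *Let $x_\sigma$ be an affine path, defined on an open interval containing $0$, along which $Y$ is affine. If $x_0\sim u$, then $d(x_\sigma,u)=0$ for all $\sigma$.*

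PROOF: The function $d(x_\sigma,u)$ is affine and vanishes at $0$. Write $Y(x_\sigma)\cdot Z(u)=1+b\sigma$. For small $\sigma$ of either sign, (3.1) gives

$$d(x_\sigma,u)\le(1+b\sigma)^\kappa-1-\kappa b\sigma=O(\sigma^2).$$

So the slope is zero. □

The next lemma is the main step. It says that lifted triangles close up.

**LEMMA 3.3.** *For each $y^0\in Q$ there are a neighbourhood $U$, a basis $v,v'$ of $\mathbb R^2$, and $\delta>0$ with the following property. If $y=Y(x)\in U$, then the parallelogram*

$$N_y=\{y+\sigma v+\sigma'v':|\sigma|+|\sigma'|<\delta\}$$

*has a lift sending $y$ to $x$, and $v,v'$ are admissible at all its points.*

PROOF: Choose $v$ admissible at $y^0$. Choose $v'$ admissible at $y^0$, independent of $v$, and so short that $v+\theta v'$ is admissible for $|\theta|\le1$. All these directions remain admissible on a disc around $y^0$. Take $U$ and $\delta$ so that this disc contains $N_y$ for every $y\in U$.

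By the polar version of Lemma 3.1, there are $u,u'\sim x$ such that $Z(u)$ and $Z(u')$ are the lines through $y$ with directions $v$ and $v'$. By Lemma 3.1 there are $\xi,\xi'\in\mathbb R^n$ such that, for $|\sigma|<\delta$,

$$Y(x+\sigma\xi)=y+\sigma v,\qquad Y(x+\sigma\xi')=y+\sigma v',\qquad x+\sigma\xi'\sim u'.$$

Fix $s$ with $0<|s|<\delta$, and put $x'=x+s\xi'$ and $y'=y+sv'$. By the polar version of Lemma 3.1, there is an affine path $w_\tau\sim x'$, with $w_0=u'$, such that $Z(w_\tau)$ is an affine parametrisation of $S^*_{y'}$. The function

$$D(\sigma,\tau)=d(x+\sigma\xi,w_\tau)$$

is affine in each variable. Since $x\sim u'$, Lemma 3.2 gives $D(\sigma,0)=0$, and its polar version gives $D(0,\tau)=0$. Hence $D(\sigma,\tau)=\gamma\sigma\tau$ for some constant $\gamma$.

For $|\theta|\le1$, let $Z(w_{\tau(\theta)})$ be the line through $y'$ with direction $v+\theta v'$. The function $\tau(\theta)$ is continuous. It never vanishes, because $\tau=0$ corresponds to the direction $v'$. So $\tau(-1)$ and $\tau(1)$ have the same sign.

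The line with $\theta=-1$ passes through $y+sv$, and the line with $\theta=1$ passes through $y-sv$. Both of these point–line pairs are admissible. Thus (3.1) gives

$$\gamma s\,\tau(-1)\le0,\qquad-\gamma s\,\tau(1)\le0,$$

and therefore $\gamma=0$. It follows that $x+s\xi\sim w_{\tau(-1)}$ and $x-s\xi\sim w_{\tau(1)}$.

The point $x'$ is incident to both of these vectors. By (3.2), $Y$ is affine on the two segments joining $x+s\xi'$ to $x\pm s\xi$. Letting $s$ vary, one obtains

$$Y(x+\sigma\xi+\sigma'\xi')=y+\sigma v+\sigma'v'\qquad\text{for }|\sigma|+|\sigma'|<\delta.\qquad\square$$

Since the bodies may have flat faces, local lifts need not be unique. We continue them along extreme points. Call $x\in Y^{-1}(Q)$ *extreme* if it is not the midpoint of a nondegenerate segment on which $Y$ is constant. If $x\sim u$, then (3.1) shows that any such segment lies in $F_u(Y(x))$. So $x$ is extreme exactly when it is an extreme point of that set.

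**LEMMA 3.4.** *One has $\kappa=1$. If $x$ is extreme and $y=Y(x)$, there is a linear lift $\Phi$ of the closed quadrant with $\Phi y=x$. For each $z\in S_y^*$, the restriction of $\Phi$ is the only lift of $S_z$ through $x$.*

PROOF: Let $x$ be extreme, and let $v$ be admissible at $y$, with corresponding line $z$. We claim that exactly one vector $\xi$ satisfies $Y(x+\sigma\xi)=y+\sigma v$ for all small $\sigma$, and that $x+\sigma\xi$ is extreme whenever $y+\sigma v\in S_z$.

Choose $u\sim x$ with $Z(u)=z$. If $\xi$ and $\tilde\xi$ both qualify, Lemma 3.2 shows that $x+\sigma\xi$ and $x-\sigma\tilde\xi$ are incident to $u$ for small $\sigma$. By (3.2), their midpoint $x+\sigma(\xi-\tilde\xi)/2$ lies in $F_u(y)$, for both signs of $\sigma$. Hence $\xi=\tilde\xi$.

Next, an extreme point of a compact convex set is its lexicographic maximum for a suitable ordered basis. Choose such a basis for $x\in F_u(y)$. Lexicographic maxima are additive under Minkowski sums. So by (3.2), the lexicographic maxima of the sets $F_u(y')$, $y'\in S_z$, form a lift through $x$ made of extreme points. This proves the claim.

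Say that an affine map $\mathbb R^2\to\mathbb R^n$ is *good* at a point if it is a lift of a neighbourhood of that point and takes extreme values there. Apply the claim first in the direction $v$ and then in the direction $v'$. It shows that the lift of Lemma 3.3 through an extreme point is good on all of $N_y$. It also shows that two maps which are good at $y$ and agree at $y$ are equal.

Let $\Phi$ be the good map through $x$. The set of points of $Q$ where $\Phi$ is good is open and nonempty. Suppose $y^0\in Q$ lies in its closure. Choose a point $y^1$ of this set so close to $y^0$ that Lemma 3.3 applies and $y^0\in N_{y^1}$. The lift of $N_{y^1}$ through $\Phi y^1$ must be $\Phi$, so $\Phi$ is good at $y^0$. As $Q$ is connected, $\Phi$ is good on all of $Q$.

By continuity, $Y\circ\Phi$ is the identity on the closed quadrant. In particular $Y(\Phi0)=0$, so $\Phi0=0$ and $\Phi$ is linear. Consequently

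$$2y=Y(\Phi(2y))=Y(2x)=2^{1/\kappa}y,$$

and $\kappa=1$.

It remains to check that an extreme point exists. The zero sets of $e_1$ and $e_2$ in the unit sphere are disjoint, closed and proper. The sphere is connected, so they do not cover it, and some $\tilde x$ has $Y(\tilde x)\in Q$. Take $u\sim\tilde x$ and an extreme point of $F_u(Y(\tilde x))$. □

Since $p$ and $q$ are finite and conjugate, both exceed $1$. Let $K$ be the body with $\|\cdot\|_K^q=e$, and write $\|\cdot\|$ for its gauge. We now have $Y_i=e_i^{1/q}$ and $Z_i=(e_i^*)^{1/p}$.

**LEMMA 3.5.** *Suppose that the members of $\mathcal F$ are symmetric. Then $C_1=\{e_2=0\}$ and $C_2=\{e_1=0\}$ are complementary subspaces, and $e_i(x_1+x_2)=\|x_i\|^q$ for $x_1\in C_1$ and $x_2\in C_2$.*

PROOF: Put $D_1=\{e_2^*=0\}$ and $D_2=\{e_1^*=0\}$. By (2.5), if $x,u$ are paired for $K$, then $x\in C_i$ if and only if $u\in D_i$.

The functions $e_1,e_2$ are differences of convex functions, hence locally Lipschitz. Let both be differentiable at $x$. We claim that

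$$Y_i(x)>0\quad\Longrightarrow\quad\nabla Y_i(x)\in D_i\ \text{ and }\ h_K(\nabla Y_i(x))=1.\tag{3.3}$$

Suppose first that $y=Y(x)\in Q$. For $z\in S_y^*$, the only $u\sim x$ with $Z(u)=z$ is

$$q^{-1}\nabla f_{t(y,z)}(x)=z_1\nabla Y_1(x)+z_2\nabla Y_2(x).$$

Being unique, this vector is extreme in the polar sense. By the polar version of Lemma 3.4, $Z(z_1\nabla Y_1(x)+z_2\nabla Y_2(x))=z$ on the whole closed quadrant. Taking $z=(1,0)$ and $z=(0,1)$ gives (3.3).

If instead one of the two functions vanishes at $x$, so does its gradient. For the other index $i$, the vector $\nabla Y_i(x)$ is then the gradient of the norm at $x\in C_i$, and (3.3) holds again.

By (3.3) and continuity, each $Y_i$ is $1$-Lipschitz for $\|\cdot\|$. Let $a\in C_1$, $b\in C_2$ and $\varepsilon\in\mathbb R$. By symmetry $\varepsilon a\in C_1$. Thus $Y_1(b+\varepsilon a)\le|\varepsilon|\|a\|$ and $Y_2(b+\varepsilon a)\le\|b\|$, so that

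$$\|b+\varepsilon a\|^q\le\|b\|^q+|\varepsilon|^q\|a\|^q.$$

Given $u\in D_2$ with $h_K(u)=1$, choose $b$ with $\|b\|=\langle b,u\rangle=1$. Then $b\in C_2$, and

$$1+\varepsilon\langle a,u\rangle\le1+O(|\varepsilon|^q).$$

Since $q>1$, this gives $\langle a,u\rangle=0$. So $C_1$ is orthogonal to $D_2$.

By (3.3), $\nabla e_2\in D_2$ almost everywhere. Hence $e_2$ is invariant under translation by the span of $C_1$. In particular $e_2$ vanishes on this span, so $C_1$ is a subspace. The same argument applies to $e_1$ and $C_2$, and clearly $C_1\cap C_2=\{0\}$.

Finally, let $x$ be an extreme point of $K$. Either $x\in C_1\cup C_2$, or $x$ is extreme in the sense of Lemma 3.4. In the second case $x=y_1\Phi(1,0)+y_2\Phi(0,1)\in C_1+C_2$. These points span $\mathbb R^n$, so $C_1+C_2=\mathbb R^n$. The formula for $e_i$ follows from the translation invariance. □

## 4. CLASSIFICATION OF FINITE-DIMENSIONAL CALCULI

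**THEOREM 4.1.** (Nonconjugate exponents). *Let $1\le p,q\le\infty$ and $1/p+1/q\ne1$. Then every finite-dimensional $(p,q)$-calculus $\mathcal F$ is trivial.*

PROOF: If $p$ and $q$ are finite, this is Lemma 3.4. Polarity turns a $(p,q)$-calculus into a $(q,p)$-calculus, so two cases remain.

*The case $1<p<\infty$, $q=\infty$.* Fix $g=h_K^p\in\Omega^*$. For $x$ on the boundary of $K$, consider the convex set

$$N(x)=\{u:\langle x,u\rangle=h_K(u)=1\}.$$

Let $\varphi\in W$. For small $\varepsilon$ the functions $g\pm\varepsilon\varphi$ are convex, and $g=1$ on $N(x)$. So $\varphi$ is affine on $N(x)$. The function $(1+\varepsilon\varphi)^{1/p}$ is convex there, being the restriction of a support function. Since $p>1$, it follows that $\varphi$ is constant on $N(x)$.

The gauge at $x$ of the body associated with $\tilde g\in\Omega^*$ equals

$$\max_{|u|=1}\ \max\{\langle x,u\rangle,0\}\,\tilde g(u)^{-1/p}.$$

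This is a convex function of $\tilde g$. Its directional derivative at $g$ is the maximum of $-\varphi(u)/p$ over $u\in N(x)$. As $\varphi$ is constant on $N(x)$, the function is differentiable at $g$, with derivative $\varphi\mapsto-\varphi(u)/p$ for any $u\in N(x)$.

For small $\varepsilon>0$, let $K_\varepsilon$ be the body associated with $g+\varepsilon\varphi$. Write $h_{K\cap K_\varepsilon}^p=g+\varepsilon\psi_\varepsilon$, with $\psi_\varepsilon\in W$. If $|\varphi|\le Cg$, then $-Cg\le\psi_\varepsilon\le0$. So $\psi_\varepsilon$ converges to some $\psi\in W$ along a sequence $\varepsilon\to0$. Differentiating the identity

$$\|x\|_{K\cap K_\varepsilon}=\max\{\|x\|_K,\|x\|_{K_\varepsilon}\}$$

gives $\psi=\min\{\varphi,0\}$ on each $N(x)$, and hence everywhere.

Thus $W$ contains $\min\{\varphi-\lambda g,0\}$ for every real $\lambda$. If $\varphi/g$ were not constant on the sphere, its range would be an interval, and these functions would span an infinite-dimensional space. So $W=\mathbb Rg$.

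*The case $p=q=\infty$.* Suppose that $K,L\in\mathcal F$ are not dilates of each other. Then $\|\cdot\|_K/\|\cdot\|_L$ takes infinitely many values. For any $m$, choose $x_1,\dots,x_m$ such that the pairs $(a_j,b_j)=(\|x_j\|_K,\|x_j\|_L)$ are distinct points of the unit circle.

Put $M_j=a_jK\cap b_jL$ and $u_j=a_ju_j'+b_ju_j''$, where $u_j'$ and $u_j''$ are subgradients of the two gauges at $x_j$. Then

$$h_{M_j}(u_j)=1,\qquad h_{M_i}(u_j)\le a_ia_j+b_ib_j<1\quad(i\ne j).$$

For $\mu$ near $(1,\dots,1)$, the body $\operatorname{co}\bigcup_j\mu_jM_j$ belongs to $\mathcal F$ and has support value $\mu_j$ at $u_j$. So an open subset of $\mathbb R^m$ injects continuously into $\mathcal F$. As $m$ is arbitrary, this contradicts finite-dimensionality. □

REMARK 4.1. Boundedness is essential. The paraboloids $\{(x,s):s\ge\langle Ax,x\rangle\}$, with $A$ positive definite, are stable under the Minkowski sum and under the inverse sum.

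We turn to conjugate exponents $1<p,q<\infty$. Consider the following data:

- a decomposition $\mathbb R^n=X_0\oplus X_1\oplus\dots\oplus X_k$, where $k\ge0$, and where $X_0=\{0\}$ unless $p=2$;
- a norm $|\cdot|_i$ on $X_i$ for each $i\ge1$;
- an inner product $(\cdot,\cdot)$ on $X_0$, and a Jordan algebra $\mathcal A$ of self-adjoint operators on $X_0$, that is, a linear space of such operators which contains $I$ and is stable under squaring.

The associated *standard family* consists of all bodies $K$ with

$$\|x\|_K^q=(Ax_0,x_0)+\sum_{i=1}^kt_i|x_i|_i^q,\qquad A\in\mathcal A\text{ positive definite},\quad t_i>0.\tag{4.1}$$

**THEOREM 4.2.** (Conjugate exponents). *Let $1<p,q<\infty$ and $1/p+1/q=1$. Every standard family is a finite-dimensional $(p,q)$-calculus. Conversely, every finite-dimensional $(p,q)$-calculus of symmetric bodies is contained in a standard family. The latter can be chosen so that the parameters $(A,t)$ of the members of the calculus form a convex cone with nonempty interior in $\mathcal A\times\mathbb R^k$.*

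PROOF: Let $u_i$ be the restriction of $\langle\cdot,u\rangle$ to $X_i$, and identify $X_0$ with its dual. For the body (4.1) one has

$$h_K(u)^p=(A^{-1}u_0,u_0)+\sum_{i=1}^kt_i^{1-p}|u_i|_{i,*}^p,$$

where $|\cdot|_{i,*}$ is the dual norm. The inverse of an element of $\mathcal A$ is a polynomial in that element, so it belongs to $\mathcal A$. This proves the first assertion.

For the converse, use the Jordan algebra $V$ of Proposition 2.2, and write $e=\|\cdot\|^q$. By Lemma 3.5, each idempotent $c$ has the form

$$c(x)=\|\pi_cx\|^q,$$

where $\pi_c$ is the linear projection onto $X_c=\{e-c=0\}$ along $\{c=0\}$. This is also true for $c=0$ and $c=e$.

Let $c_1,\dots,c_m$ be orthogonal idempotents with sum $e$. They are nonnegative functions, so $X_{c_j}\subset\ker\pi_{c_i}$ for $i\ne j$. Every $c_i$ then vanishes at $x-\sum_j\pi_{c_j}x$, so this vector is zero. Thus $\mathbb R^n=\bigoplus_jX_{c_j}$. Counting dimensions, one gets $X_{c+c'}=X_c\oplus X_{c'}$ for any orthogonal idempotents $c,c'$.

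Decompose $V$ into simple ideals. Let $\mathbb Rc_1,\dots,\mathbb Rc_k$ be those of dimension one, and let $V_0$, with unit $c_0$, be the sum of the others. Put $X_i=X_{c_i}$, and let $|\cdot|_i$ be the restriction of $\|\cdot\|$. If $V_0=\{0\}$, we are done.

Otherwise fix a Jordan frame of $V_0$ and a member $c$ of it. The simple ideal containing $c$ contains another member $c'$ of the frame. By the Peirce decomposition [3, Chapter IV], there is $w$ with $c\circ w=c'\circ w=w/2$ and $w\circ w=c+c'$. The elements

$$c_\theta=(\cos^2\theta)\,c+(\sin^2\theta)\,c'+(\sin\theta\cos\theta)\,w$$

are idempotents. In particular $b=c_{\pi/4}$ and $b'=c_{3\pi/4}$ are orthogonal idempotents with sum $c+c'$. So

$$X:=X_c\oplus X_{c'}=X_b\oplus X_{b'}.$$

On $X_c$ the function $c'$ vanishes. Since $c_\theta\ge0$ for all $\theta$, the function $w$ vanishes there too, and $b=b'=e/2$ on $X_c$. The same holds on $X_{c'}$. Hence each of $X_c,X_{c'}$ meets each of $X_b,X_{b'}$ only at $0$. By a dimension count, any two of these four subspaces are complementary in $X$.

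We now argue as in the Kac–Bernstein characterisation of Gaussian laws. The restriction of $e$ to $X$ is additive with respect to both decompositions. So its distributional Hessian vanishes on $X_c\times X_{c'}$ and on $X_b\times X_{b'}$.

For $a\in X_c$, the symmetric form $D^3e(a,\cdot,\cdot)$ therefore vanishes on $X_{c'}\times X$ and on $X_b\times X_{b'}$. Since $X=X_{c'}+X_b=X_{c'}+X_{b'}$, it vanishes identically. The same is true for $a\in X_{c'}$. So $e$ is a polynomial of degree at most two on $X$. As $e$ is positive away from $0$ and homogeneous of degree $q>1$, it follows that $q=2$ and that $e$ is a quadratic form on $X$.

This applies to every member of the frame. Hence $e$ is a quadratic form on $X_0$, and we use it to define the inner product. Each idempotent $c\in V_0$ then satisfies $c(x)=(\pi_cx_0,x_0)$, and $\pi_c$ is an orthogonal projection on $X_0$.

By the spectral theorem, any $a\in V_0$ is a combination $\sum\lambda_jc^{(j)}$ of orthogonal idempotents. It is therefore the quadratic form of $A=\sum\lambda_j\pi_{c^{(j)}}$, and $a\circ a$ is the quadratic form of $A^2$. These operators form the required Jordan algebra $\mathcal A$.

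Thus $V$ is the space of all functions of the form (4.1), without the positivity conditions. These conditions hold for the members of $\mathcal F$, because their gauges are positive away from $0$. The last assertion holds because the functions $\|\cdot\|_K^q$ form a convex cone spanning $V$. □

REMARK 4.2. Symmetry cannot be dropped from Theorem 4.2. Let $C$ be a closed convex cone, and let $x=x_++x_-$ be the Moreau decomposition [10] along $C$ and its polar cone. The bodies with

$$\|x\|_K^2=t_1|x_+|^2+t_2|x_-|^2$$

satisfy $h_K(u)^2=|u_+|^2/t_1+|u_-|^2/t_2$. They form a $(2,2)$-calculus, although $C$ need not be a subspace.

REMARK 4.3. The pair $(1,\infty)$ is exceptional too. Let $\{x:\langle x,u_i\rangle\le1,\ 1\le i\le m\}$ be any simple polytope, described without redundancy. Consider the polytopes $\{x:\langle x,u_i\rangle\le t_i,\ 1\le i\le m\}$ with $\max t_i\le(1+\varepsilon)\min t_i$. For small $\varepsilon$ they all have the same normal fan. They form a $(1,\infty)$-calculus, in which the two operations act on $t$ by addition and by coordinatewise minimum.

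The following restriction does survive at this end point. A body is *smooth* if it has a unique supporting hyperplane at each boundary point.

**PROPOSITION 4.3.** (Minkowski sum and intersection). *A finite-dimensional $(1,\infty)$-calculus which contains a smooth body is trivial.*

PROOF: Adding the smooth body to a member whose support function lies in $\Omega^*$ gives a smooth body $K$ with $h_K\in\Omega^*$. Each set $N(x)$ is then a single point. The case $q=\infty$ of the proof of Theorem 4.1 used $p>1$ only to show that $\varphi$ is constant on $N(x)$, so that proof applies. □

## 5. APPLICATION: WHAT DISTINGUISHES ELLIPSOIDS

We first answer the opening question for the six operations of [13].

**PROPOSITION 5.1.** (No finite enlargement). *Let $p,q\in\{1,2,\infty\}$. Two centred ellipsoids with nonempty interior, which are not dilates of each other, lie in a common finite-dimensional $(p,q)$-calculus if and only if $p=q=2$.*

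PROOF: For $p=q=2$, take all such ellipsoids. Proposition 4.3 excludes $(1,\infty)$, and by polarity it excludes $(\infty,1)$. Theorem 4.1 excludes the six other pairs. □

For general symmetric bodies, the existence of a common calculus amounts to simultaneous diagonalisation.

**PROPOSITION 5.2.** (Two generators). *Let $1<p,q<\infty$ be conjugate. Two symmetric bodies $K,L$ lie in a common finite-dimensional $(p,q)$-calculus if and only if there are a decomposition $\mathbb R^n=X_1\oplus\dots\oplus X_m$, norms $|\cdot|_i$ on $X_i$, and numbers $\lambda_i>0$ such that*

$$\|x\|_K^q=\sum_{i=1}^m|x_i|_i^q,\qquad\|x\|_L^q=\sum_{i=1}^m\lambda_i|x_i|_i^q .$$

PROOF: The symmetric members of a calculus form a calculus. Apply Theorem 4.2 to it, and diagonalise the two quadratic forms on $X_0$ simultaneously. Conversely, the displayed bodies belong to a standard family. □

Finally, stability under polarity removes the arbitrary norms from (4.1).

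**THEOREM 5.3.** (Characterisation of ellipsoids). *Let $1\le p\le\infty$. Let $\mathcal F$ be a nonempty finite-dimensional family of bodies which is stable under dilations, the sum $+_p$, and polarity.*

*(a) If $p\ne2$, then $\mathcal F$ is the family of centred Euclidean balls.*

*(b) If $p=2$ and the members of $\mathcal F$ are symmetric, then they are ellipsoids $E(A)$, and the matrices $A$ span a Jordan algebra containing the identity.*

PROOF: The family is a $(p,p)$-calculus. If $p\neq2$, it is trivial by Theorem 4.1. So $K^\circ=\lambda K$ for $K\in\mathcal F$ and some $\lambda>0$. Then $\sqrt\lambda K$ is its own polar, and hence is the Euclidean unit ball.

Let $p=2$, so that $V=W$. Consider the functions $f$ in the closure of $\Omega$ which satisfy $R^{-1}|x|^2\le f(x)\le R|x|^2$. For large $R$ they form a nonempty compact convex set of squared norms, and polarity maps this set continuously into itself. By Brouwer's theorem there is a fixed point. It must be $|x|^2$, so $|x|^2\in V$.

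Write $|x|^2$ in the form (4.1) and restrict it to $X_i$. This shows that every norm $|\cdot|_i$ is Euclidean, so $V$ consists of quadratic forms.

Regard $V$ as a space of symmetric matrices containing $I$. Inversion maps the open set $\Omega$ into $V$. Being a rational map, it sends every invertible element of $V$ into $V$. Expanding $(I+sA)^{-1}$ at $s=0$ gives $A^2\in V$ for all $A\in V$. □
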